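# Learning the Shape of a Markov Forest Up To Edit Distance: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many samples are saved when a Markov graph has to be learned only up to edit distance *and a relabeling of its nodes*. We answer the question for Ising and Gaussian models on forests with $p$ nodes, degree at most $d$, where $d\ge3$, and a common edge correlation. Learning the labeled forest up to edit distance $\epsilon p$ takes $(1+o(1))\log p/I$ samples, where $I$ is the mutual information across an edge. We show that learning the unlabeled forest takes
$$\bigl(1-\Theta(\sqrt{\epsilon})\bigr)\frac{\log p}{I}$$
samples. The lower bound holds although the number of unlabeled forests at this resolution does not grow with $p$, and it is a strong converse when the distortion is $o(p)$. The upper bound is attained in polynomial time.

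## 1 Introduction

A Markov network encodes the conditional independences of $p$ random variables in a graph, and graphical model selection is the task of recovering this graph from samples. Das, Netrapalli, Sanghavi and Vishwanath [1] took a rate-distortion view of the task. They showed that order $\log p$ samples remain necessary when a small constant fraction of the edges may be wrong. Their bound is a ratio $R/C$, where $R$ measures the number of essentially different graphs and $C$ bounds the information in one sample. The factor $\log p$ enters through $R$, as the cost of naming an endpoint of an edge.

Many questions about a network do not involve names. Its degree distribution, its motifs and the size of its largest matching depend only on its isomorphism class, which we call its *shape*. We therefore ask what happens when the edit distance is minimized over relabelings.

For forests of bounded degree, the counting argument collapses. A set of shapes whose size does not depend on $p$ approximates every such forest within $\epsilon p$ edits, so $R$ is bounded. One might expect a bounded number of samples to suffice. We show instead that forgetting the labels saves only a fraction of order $\sqrt\epsilon$ of the samples.

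### 1.1 Related Work

Limits for exact recovery of labeled graphs are given in [2], [3], and for forests in [4]. The approximate recovery bounds of [1] were strengthened in [5]. Neykov and Liu [6] test isomorphism-invariant properties exactly, so that a few edges may decide the answer. Gangrade, Nazer and Saligrama [7] test a labeled reference graph against many edge changes. For forests, they detect $\epsilon p$ deletions from a bounded number of samples. We know of no earlier work on the sample complexity of learning the shape up to edit distance.

The threshold $\log p/I$ for matching labeled pairs is familiar from database alignment [8], and all-or-nothing versions for independent edge weights appear in [9]. Dependence between shuffled pairs is the subject of the broken sample problem [10], [11]. Hoeffding's decomposition has been used to bound high-dimensional mixtures in [12], and permutation mixtures in [13]. Our converse applies it to long tuples, with a separate truncation of each term, together with the standard parity construction of distributions with equal low-order marginals.

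Newman and Sohler [14] proved that local statistics determine a hyperfinite graph up to a small edit distance; see also [15] for forests. We need a version that uses only subtrees with $O(1/\epsilon)$ edges. Its proof randomizes a forest partition of the kind used by Edelman, Hassidim, Nguyen and Onak [16]. Our estimates of subtree counts use Horvitz–Thompson weighting [17].

### 1.2 Summary of Results

Write $n^*=\log p/I$. Table 1 lists the number of samples for vanishing error probability on forests of degree at most $d$, where $d\ge3$. The distortion is $s=\epsilon p$ with $\epsilon<1/2$ fixed, and factors $1+o(1)$ are omitted. The constants $C$ and $\kappa$ depend only on the edge correlation. The new results are in bold face.

Table 1: Labeled and unlabeled recovery

| Target | Necessary | Sufficient |
|---|---|---|
| Labeled forest, earlier work | $\Omega(\log p)$ [5] | $O(\log p)$ [2], [3] |
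| Labeled forest, Proposition 1 | $n^*$ | $n^*$ |
| Shape, Theorems 2 and 3 | $\boldsymbol{(1-\sqrt{C\epsilon})\,n^*}$ | $\boldsymbol{(1-\kappa\sqrt{\epsilon/d^3})\,n^*}$ |

Section 2 describes the models and the error criterion. Section 3 gives a general bound for shuffled data, which Section 4 turns into the converse. Section 5 presents the algorithm, and Section 6 discusses the results. All proofs are in the appendix.

## 2 Preliminaries

Logarithms are natural. Let $\mathcal G_{p,d}$ be the set of graphs on $[p]=\{1,\dots,p\}$ with degree at most $d$, and let $\mathcal F_{p,d}$ be the set of forests among them. Fix a known correlation $\rho\in(0,1)$. Each family of models is specified by a marginal law $Q$ and a pair density $\lambda$ with respect to $Q^2$.

**Ising Model:** Here $Q$ is uniform on $\{-1,1\}$, and
$$\lambda(x,y)=1+\rho xy,\qquad I=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho).$$

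**Gaussian Graphical Model:** Here $Q=N(0,1)$, and
$$\lambda(x,y)=\frac1{\sqrt{1-\rho^2}}\exp\Bigl(\frac{2\rho xy-\rho^2x^2-\rho^2y^2}{2(1-\rho^2)}\Bigr),\qquad I=-\tfrac12\log(1-\rho^2).$$

For a forest $G$, the law $P_G$ has density $\prod_{uv\in E(G)}\lambda(x_u,x_v)$ with respect to $Q^p$. In the Ising case, the normalized product defines $P_G$ for every graph. This is the ensemble of [1] with edge weight $\theta=\tanh^{-1}\rho$.

On a forest, $P_G$ can be generated by drawing the roots from $Q$ and each child from the density $\lambda(x,\cdot)$, where $x$ is the value at its parent. We use three elementary facts.

**(F1)** The marginal on a subtree $T$ is $P_T$. Two nodes at distance $k\ge1$ have the pair law with $\rho^k$ in place of $\rho$, where $\rho^\infty=0$.

**(F2)** List a set of $k$ nodes in order of depth. Given its parent, a node is independent of the nodes listed before it. Hence its conditional density given those nodes is a mixture of the densities $\lambda(x,\cdot)$. (For a root, $Q$ is itself such a mixture.) Consequently every configuration of the set has probability at least $((1-\rho)/2)^k$ in the Ising case. In the Gaussian case its covariance has determinant at least $(1-\rho^2)^{k-1}$.

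**(F3)** Under the pair law with correlation $r\in[0,1)$,
$$\mathbb E\log\lambda=I+\beta(r-\rho),\qquad \mathbb E\lambda\le\frac1{1-\rho r}.$$
Here $\beta=\tanh^{-1}\rho$ in the Ising case and $\beta=\rho/(1-\rho^2)$ in the Gaussian case.

The edit distance $\Delta(G,H)$ is the size of the symmetric difference of the two edge sets. The *shape distance* is
$$\Delta^*(G,H)=\min_\pi\Delta(G,\pi H),$$
where $\pi$ ranges over permutations of $[p]$. We write $N_T(G)$ for the number of subgraphs of $G$ isomorphic to $T$.

### 2.1 Learning Algorithm and Error Criterion

A learning algorithm $\phi$ receives $n$ independent samples $X^n=(X^{(1)},\dots,X^{(n)})$ from $P_G$ and returns a graph on $[p]$. Its probability of error at distortion $s$ is
$$P_e^{(n)}(\phi)=\max_{G\in\mathcal F_{p,d}}P\bigl(\Delta^*(G,\phi(X^n))\ge s\bigr).$$
We let $p\to\infty$ with $\rho$ and $d$ fixed. The data can be viewed as $p$ *columns* $Y_u=(X_u^{(1)},\dots,X_u^{(n)})$. The likelihood ratio of a pair of columns is
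$$L_{uv}=\prod_{t=1}^n\lambda(X^{(t)}_u,X^{(t)}_v).$$

The following statement about labeled recovery is our benchmark. It is in the spirit of [8], [9], and we claim no novelty for it.

**Proposition 1.** *Fix $\delta\in(0,1)$ and $\epsilon\in(0,1/2)$.*

*(a) If $n\ge(1+\delta)n^*$, some algorithm has $\mathbb E\,\Delta(G,\phi(X^n))=o(p)$ uniformly over $\mathcal F_{p,d}$. For Ising models with $d\rho<1/2$, the same holds over $\mathcal G_{p,d}$.*

*(b) If $n\le(1-\delta)n^*$ and $G$ is a uniformly random perfect matching, every algorithm has $P(\Delta(G,\phi(X^n))<\epsilon p)\to0$.*

## 3 Lower Bounds for Arbitrary Shuffled Ensembles

When the labels of a graph are random, its columns arrive in random order. This section bounds what a shuffled sequence reveals about dependent blocks hidden in it.

Let $\nu$ be a probability measure, and let $\mu_0,\mu_1$ be laws of $b$-tuples that have densities with respect to $\nu^b$. For $A\subseteq[b]$, let $f_{j,A}$ be the marginal density of $\mu_j$ on $A$. Given $z\in\{0,1\}^m$, draw $m$ independent blocks with laws $\mu_{z_1},\dots,\mu_{z_m}$, append $w\ge1$ independent draws from $\nu$, and shuffle all $mb+w$ entries uniformly. Call the resulting law $M_z$.

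**Theorem 1.** *Let $2\le\ell\le b$, and suppose that $f_{0,A}=f_{1,A}$ whenever $|A|<\ell$. For $a\in(0,1]$, define*
$$\xi=\max_{j\in\{0,1\},\ |A|\ge\ell}\ w^{1-a(|A|-1)}\int f_{j,A}^{1+a}\,d\nu^A .$$
*Then, for all $z,z'\in\{0,1\}^m$,*
$$\mathrm{TV}(M_z,M_{z'})\le4^b\sqrt{b!}\;\frac mw\,\bigl(\xi+\sqrt\xi\bigr).$$

When $b$ is fixed, $m\le w$ and $\xi\to0$, all the blocks can thus be changed at once without detection.

## 4 Lower Bounds for Ising and Gaussian Forests

The main result of this section holds for both families of models.

**Theorem 2.** *There is a constant $C=C(\rho)$ with the following property. Fix $d\ge3$ and $\delta\in(0,1)$. If $n\le(1-\delta)n^*$, then for every distortion $s=s(p)>0$ and every learning algorithm,*
$$P_e^{(n)}(\phi)\ge1-\frac{Cs}{\delta^2p}-o(1).$$
*In particular, $P_e^{(n)}(\phi)\to1$ if $s=o(p)$.*

**Proof strategy for Theorem 2:** We hide one bit in each of linearly many small components. For $y\in\{0,1\}^\ell$, the *comb* $G_y$ consists of a path $v_1\cdots v_\ell$ and further nodes $u_1,\dots,u_\ell$, where $u_i$ is joined to $v_i$ exactly when $y_i=1$. The hidden bit is the parity of $y$. It can be read from the shape, but for random $y$ it does not affect the law of any $\ell-1$ columns. The next lemma lets us apply Theorem 1 with $\ell$ of order $\delta^{-2}$.

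**Lemma 1.** *There are constants $a_0\in(0,1]$ and $B$, depending only on $\rho$, such that the density $f$ of any $k\ge2$ coordinates under any $P_{G_y}$ satisfies*
$$\log\int f^{1+a}\,dQ^k\le(k-1)(aI+Ba^2),\qquad 0<a\le a_0.$$

## 5 Upper Bounds for Ising and Gaussian Forests

We now show that the saving permitted by Theorem 2 is achieved, up to a constant factor.

**Theorem 3.** *There is a constant $\kappa=\kappa(\rho)>0$ with the following property. Fix $d\ge2$ and $\epsilon\in(0,1)$, and let $s=\epsilon p$. If*
$$n\ge\bigl(1-\kappa\sqrt{\epsilon/d^3}\bigr)n^*,$$
*then an algorithm running in time polynomial in $p$ has $P_e^{(n)}(\phi)\to0$.*

**Proof strategy for Theorem 3:** Below $n^*$, a typical edge looks no more correlated than many non-edges. We therefore set a threshold *above* the typical value for an edge. Given an integer $D\ge1$ and a small constant $\kappa_0$, put
$$\delta=\frac{\kappa_0}{\sqrt D},\qquad n=\lceil(1-\delta)n^*\rceil,\qquad H=\{uv:\ L_{uv}\ge e^{(1+4\delta)nI}\}.\tag1$$
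The graph $H$ misses almost all edges of $G$. It nevertheless contains a representative sample of the subtrees of $G$ with at most $D$ edges.

For a tree $T$, let $q_T$ be the probability that all its edges pass the test in (1) when the samples come from $P_T$. This number does not depend on $G$. Lemma 2 shows that dividing by it recovers the subtree counts of $G$. Lemma 3 rebuilds the shape from these counts, with $D$ of order $1/\epsilon$.

**Lemma 2.** *There is $\kappa_0=\kappa_0(\rho)\in(0,1/4]$ such that, for fixed $d$ and $D$ and every tree $T$ with at most $D$ edges,*
$$\max_{G\in\mathcal F_{p,d}}\mathbb E\,\bigl|N_T(H)/q_T-N_T(G)\bigr|=o(p).$$

**Lemma 3.** *Fix integers $d\ge2$ and $K\ge1$, and let $D=3d^3K$. Given numbers $\hat N_T$ indexed by the trees with at most $D$ edges, one can construct in polynomial time a forest $\hat G$ on $[p]$ such that every $G\in\mathcal F_{p,d}$ satisfies*
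$$\Delta^*(G,\hat G)\le\frac{4p}K+O_{d,K}\Bigl(\max_T|\hat N_T-N_T(G)|+p^{3/4}\Bigr).$$

## 6 Conclusion & Discussion

**Remarks about Theorems 2 & 3:** At $s=\epsilon p$, Theorem 2 rules out vanishing error whenever $\delta^2>C\epsilon$. With Theorem 3, this gives the square-root law. At the sample size of Theorem 3, Proposition 1(b) shows that no labeled estimate of a random matching is appreciably better than the empty graph. So the shape becomes learnable strictly before the labeled graph does.

The square root has an informal explanation. The log-likelihood ratio of a subtree with $k$ edges has mean $(1-\delta)k\log p$, and it must reach about $k\log p$ to stand out. The best of order $p$ copies exceeds the mean by order $\sqrt k\log p$. Subtrees are therefore visible up to size of order $\delta^{-2}$, and they determine the shape up to order $\delta^2p$ edits.

Since $\mathcal F_{p,d}\subseteq\mathcal G_{p,d}$, Theorem 2 also bounds the worst-case error over the full Ising ensemble of [1], at every temperature. For $d\ge3$ and $d\rho<1/2$, Proposition 1(a) then shows that the leading constant for learning shapes in that ensemble tends to $1/I$ as $\epsilon\to0$.

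We have not determined the constant in front of $\sqrt\epsilon$. The algorithm relies on a known common correlation, and the converse relies on isolated nodes. Whether the same law holds for unequal unknown weights, or for connected trees, remains open.

## A Proofs

***Proof (Theorem 1).*** Change the coordinates of $z$ one at a time. At each step, the full sequence can be generated by shuffling the changed block with the $w$ draws from $\nu$, appending the other blocks, and shuffling again. By data processing and the triangle inequality, it suffices to treat $m=1$.

Let $\mathsf S$ average a function over all permutations of its $b+w$ arguments. Let $\mathsf E_v$ integrate out argument $v$ against $\nu$, and put $\Pi_A=\prod_{v\in A}(\mathrm{Id}-\mathsf E_v)$. Expanding $\mathrm{Id}=\prod_{v\in[b]}((\mathrm{Id}-\mathsf E_v)+\mathsf E_v)$ shows that the density of $M_1-M_0$ is
$$\sum_{A\subseteq[b],\ |A|\ge\ell}\mathsf S\,\Pi_A(f_{1,A}-f_{0,A}).\tag2$$

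Fix $j$ and $A$, and write $k=|A|$ and $f=f_{j,A}$. Split $f=f^++f^-$, where $f^+=f\,\mathbf 1\{f>w^{k-1}\}$. By the definition of $\xi$,
$$\|f^+\|_1\le w^{-a(k-1)}\int f^{1+a}\le\frac\xi w,\qquad \|f^-\|_2^2\le w^{(1-a)(k-1)}\int f^{1+a}\le w^{k-2}\xi .$$
The operators $\mathsf S$ and $\mathsf E_v$ contract $L^1$, so $\|\mathsf S\Pi_Af^+\|_1\le2^k\xi/w$.

Next let $g=\Pi_Af^-$. Since $\Pi_A$ is an orthogonal projection, $\|g\|_2\le\|f^-\|_2$. The function $\mathsf Sg$ is the average, over all $k$-sets $U\subseteq[b+w]$, of the symmetrized copy $g_U$ of $g$ with arguments in $U$. We have $\mathsf E_vg_U=0$ for $v\in U$, so different copies are orthogonal. Hence
$$\|\mathsf Sg\|_1^2\le\|\mathsf Sg\|_2^2\le\binom{b+w}k^{-1}\|g\|_2^2\le\frac{k!\,\xi}{w^2}.$$
Summing over $j$ and $A$ in (2) gives $\mathrm{TV}(M_0,M_1)\le2^b(2^b\xi+\sqrt{b!\,\xi})/w$, which implies the theorem. □

***Proof (Lemma 1).*** In the Ising case, factor $f$ into conditional densities in the order of (F2). The first factor equals 1. By convexity, the $(1+a)$-th power of each later factor has integral at most
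$$e^{\psi(a)}:=\tfrac12(1+\rho)^{1+a}+\tfrac12(1-\rho)^{1+a}.$$
Integrating in reverse order gives $\log\int f^{1+a}\le(k-1)\psi(a)$. The claim follows because $\psi$ is smooth, $\psi(0)=0$ and $\psi'(0)=I$.

In the Gaussian case, let $\sigma_1,\dots,\sigma_k$ be the eigenvalues of the covariance matrix. Direct integration gives
$$\log\int f^{1+a}\,dQ^k=-\frac a2\sum_i\log\sigma_i-\frac12\sum_i\log\bigl(1-a(\sigma_i-1)\bigr)\tag3$$
whenever $a(\sigma_i-1)<1$ for all $i$. The first term is at most $a(k-1)I$ by (F2).

A comb has at most four nodes at any given finite distance from a node. Bounding the row sums therefore gives $|\sigma_i-1|\le\Lambda:=4\rho/(1-\rho)$. Also $\sum_i(\sigma_i-1)=0$, and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. So if $a\Lambda\le1/2$, the second term is at most $ka^2\Lambda^2/2\le(k-1)a^2\Lambda^2$. □

***Proof (Theorem 2).*** Enlarge $B$ so that $I/(2B)\le a_0$, and set $a=\delta I/(2B)$. Let $\ell$ be the least odd integer with $\ell-1\ge8B/(I\delta^2)$. Then $\ell\le14B/(I\delta^2)$. Put
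$$b=2\ell,\qquad m=\lfloor p/(4\ell)\rfloor,\qquad w=p-mb\ge p/2,\qquad\nu=Q^n.$$
Let $\mu_j$ be the law of the $b$ columns obtained by choosing $y$ uniformly among strings of parity $j$ and then drawing $n$ samples from $P_{G_y}$.

A set $A$ with $|A|<\ell$ omits some $u_i$, so the law of its columns does not depend on $y_i$. Flipping $y_i$ exchanges the two parity classes. Thus $f_{0,A}=f_{1,A}$.

For $|A|=k\ge\ell$, convexity and Lemma 1 give
$$\int f_{j,A}^{1+a}\le e^{n(k-1)aI(1+\delta/2)}\le p^{a(1-\delta/2)(k-1)}.$$
Since $a\delta(\ell-1)/2\ge2$, we obtain $\xi\le2^b/p$. By Theorem 1, all the laws $M_z$ are within $O(p^{-1/2})$ of one another in total variation.

Now draw $J$ uniformly from $\{0,\dots,m\}$. Form $G$ from $J$ independent random combs of odd parity, $m-J$ of even parity and $w$ isolated nodes, and label it uniformly at random. Then $G\in\mathcal F_{p,3}$. Given $J$, the data have law $M_z$ for a string $z$ with $J$ ones.

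Let $e(G)$ be the number of components of $G$ with an even number of nodes. Because $\ell$ is odd, $e(G)=J$. In any graph, one edit changes $e$ by at most 1, and relabeling does not change it. Success therefore implies $|e(\phi(X^n))-J|<s$.

If the data were independent of $J$, this event would have probability at most $(2s+1)/(m+1)$. Hence the average probability of success is at most
$$\frac{2s+1}{m+1}+O(p^{-1/2})\le\frac{8\ell s}p+o(1).$$
The theorem follows with $C=112B/I$. □

***Proof (Lemma 2).*** We may assume that $T$ has an edge. All estimates are uniform in $G$, and $p$ is large.

*Step 1: probabilities of passing the test.* In any forest, a non-adjacent pair has correlation $r\in[0,\rho^2]$. By (F3), its value of $\log\lambda$ has mean at most $I-\beta(\rho-\rho^2)$. Since $|\log\lambda(x,y)|=O(1+x^2+y^2)$, the moment generating function is bounded near zero, uniformly in $r$. Chernoff's bound gives $c_1=c_1(\rho)\in(0,I]$ such that
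$$P(L_{uv}\ge e^{nI})\le e^{-c_1n}\qquad\text{for every non-adjacent pair in every forest.}\tag4$$

To bound $q_T$ from below, consider the model on $T$ with correlation $\rho'=\rho+8\delta I/\beta$. For small $\kappa_0$, we have $\rho'\le(1+\rho)/2$. By (F3), $\log\lambda$ has mean $(1+8\delta)I$ on each edge of this model. So all its edges pass with probability at least $1/2$.

The Kullback–Leibler divergence of this model from $P_T$ is a sum of pair divergences, one for each edge. Each is at most $C_1\delta^2$ with $C_1=C_1(\rho)$, because it is smooth in $\rho'$ and vanishes to second order at $\rho$. Data processing gives
$$\tfrac12\log(1/q_T)\le nC_1D\delta^2+\log2=nC_1\kappa_0^2+\log2.$$
Choose $\kappa_0$ so that also $4C_1\kappa_0^2\le c_1$. Then $q_T\ge\frac14e^{-c_1n/2}$, and so
$$q_T\ge p^{-1/2},\qquad e^{-c_1n}=o(q_T).\tag5$$

*Step 2: true copies.* Let $Z$ count the copies of $T$ in $G$ that also lie in $H$. By (F1), $\mathbb EZ=q_TN_T(G)$, and bounded degree gives $N_T(G)=O(p)$. There are at most $p^{1+o(1)}$ pairs of copies within distance $\sqrt{\log p}$ of each other. Each contributes at most $q_T$ to the variance of $Z$. Copies in different components are independent.

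For any remaining pair of copies, let $u,v$ be their closest nodes. These have correlation $r\le\rho^{\sqrt{\log p}}$. Given $Y_u$ and $Y_v$, the two copies pass independently, with probabilities $g(Y_u)$ and $g'(Y_v)$. Both functions take values in $[0,1]$ and have mean $q_T$.

The two-function hypercontractive inequality for $r$-correlated uniform binary or standard Gaussian vectors [20, Chapters 9–11] states that $\mathbb E[g(Y_u)g'(Y_v)]\le\|g\|_{1+r}\|g'\|_{1+r}$. By (5), the right side is at most
$$q_T^{2/(1+r)}\le q_T^2\,p^{r}=(1+o(1))q_T^2.$$
Therefore $\operatorname{var}Z\le p^{1+o(1)}q_T+o(p^2q_T^2)=o(p^2q_T^2)$. It remains to show that the expected number of other copies of $T$ in $H$ is $o(pq_T)$.

*Step 3: distant nodes are nearly independent.* Take a set of at most $D+1$ nodes. Link two of them if their distance in $G$ is at most $r_0$, and call the resulting components *clusters*. Let $P$ be the law of one sample on the set, and let $\tilde P$ be the product of its cluster marginals. If there are $j$ clusters, $\tilde P$ is a marginal of the model on $j$ disjoint copies of $G$, with one cluster read in each copy. In particular, (F2) applies to it.

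Put $\alpha=4D/\delta$. We claim that, for a large enough constant $r_0=r_0(\rho,D)$,
$$\|dP/d\tilde P\|_{L^\alpha(\tilde P)}\le e^{\delta I/2}.\tag6$$

In the Gaussian case, the two covariance matrices differ entrywise by at most $\rho^{r_0}$. That of $\tilde P$ has trace at most $D+1$ and determinant at least $(1-\rho^2)^D$, so its eigenvalues are bounded below. In coordinates where $\tilde P$ is standard, the eigenvalues for $P$ thus tend uniformly to 1 as $r_0\to\infty$. Formula (3) with $a=\alpha-1$ gives (6).

In the Ising case, the products $X_uX_v$ over edges are independent with mean $\rho$. It follows that $\mathbb E\prod_{v\in U}X_v=\rho^{k(U)}$, where $k(U)$ is the least total distance of a pairing of $U$, or $\infty$ if there is none. Under $\tilde P$, only pairings within clusters count. Any other pairing has total distance above $r_0$, so corresponding moments differ by at most $\rho^{r_0}$. By Fourier inversion, so do the probabilities of each configuration. The lower bound in (F2) now gives (6).

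*Step 4: false copies.* Let $x:V(T)\to[p]$ be an injection that sends some edge of $T$ to a non-edge of $G$. Let $\mathcal E_x$ be the event that $x$ sends all edges of $T$ into $H$. For each $j$, there are $O(p^j)$ injections whose image has $j$ clusters. By (4) and (5), those with $j=1$ contribute $O(pe^{-c_1n})=o(pq_T)$.

Suppose $j\ge2$. Choose $j-1$ edges of $T$ whose images connect the clusters. Add them between the $j$ copies of $G$ from Step 3, obtaining a forest $G^+$. The marginal $P^+$ of its model on the image of $x$ has density $\prod\lambda$ with respect to $\tilde P$, where the product runs over the added edges. On $\mathcal E_x$, the corresponding density for $n$ samples is at least
$$e^{(1+4\delta)nI(j-1)}\ge p^{(1+2\delta)(j-1)},$$
because $(1+4\delta)(1-\delta)\ge1+2\delta$ for $\delta\le1/4$.

If $x$ embeds $T$ in $G^+$, then $(P^+)^n(\mathcal E_x)=q_T$ by (F1). Otherwise $(P^+)^n(\mathcal E_x)\le e^{-c_1n}\le q_T$ by (4) and (5). In both cases,
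$$\tilde P^n(\mathcal E_x)\le t:=p^{-(1+2\delta)(j-1)}q_T .$$
Since $t\ge p^{-2D}$ and $n\le n^*$, Hölder's inequality and (6) yield
$$P^n(\mathcal E_x)\le e^{n\delta I/2}\,t^{1-1/\alpha}\le p^{\delta}t .$$
The injections with $j\ge2$ clusters therefore contribute $O(p^{j+\delta}t)=O(p^{1-\delta}q_T)$. This completes the proof. □

***Proof (Lemma 3).*** We define a random partition into small pieces whose expected piece counts are linear in the numbers $N_T$.

*Step 1: the partition.* Let $F\in\mathcal F_{p,d}$. Deleting an edge splits its tree into two *branches*. Call the edge *heavy* if both branches have at least $K$ nodes. An edge lying between two heavy edges is heavy, so the heavy edges of each tree form a subtree, possibly empty. Call the components left by deleting all heavy edges *bushes*.

Every bush has at most $1+d(K-1)\le dK$ nodes. To see this, root it at its unique endpoint of a heavy edge, or at a centroid if its tree has no heavy edge. Each branch hanging from the root inside the bush then has fewer than $K$ nodes.

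Contracting the bushes gives a forest formed by the heavy edges. Each leaf of this forest is a branch of a heavy edge, so there are at most $p/K$ leaves. In any forest, the degrees that exceed 2 sum to at most three times the number of leaves. Delete the heavy edges at every bush that meets three or more of them. This removes at most $3p/K$ edges and leaves disjoint *chains* of bushes.

In a chain with bush sizes $m_1,m_2,\dots$, place the bushes at points $t_i$ of the real line with $t_{i+1}-t_i=(m_i+m_{i+1})/2$. Shift the grid $K\mathbb Z$ uniformly at random, independently for each chain. Delete the edge between bushes $i$ and $i+1$ if $(t_i,t_{i+1}]$ contains a grid point. The law of the result does not depend on the direction of the chain. In expectation, this removes at most $p/K$ further edges.

Call the remaining components *pieces*. A piece made of bushes $i,\dots,j$ has
$$t_j-t_i+(m_i+m_j)/2\le(d+1)K$$
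nodes. At most $d$ edges of $F$ leave any piece. For a tree $S$ with at most $(d+1)K$ nodes, let $g_S(F)$ be the expected number of pieces isomorphic to $S$.

*Step 2: few edges determine the probability of a piece.* Fix $G=([p],E)\in\mathcal F_{p,d}$, and regard a subforest $F=([p],E')$ as a vector of edge indicators in $\{0,1\}^E$. Let $W$ be the node set of a copy of $S$ in $G$. We claim that the probability that $W$ is a piece of $F$ can be found by adaptively inspecting at most $D$ indicators.

First inspect the edges touching $W$. The probability is zero if an internal edge is absent, or if more than $d$ outgoing edges are present. Otherwise, for each present outgoing edge $uv$ with $u\in W$, inspect the other edges $vv'$ at $v$. For each one that is present, explore the branch beyond $v'$ until it is exhausted or $K$ nodes have been found. The total number of inspections is at most
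$$d(d+1)K+d^2+d^3K\le D.$$

These truncated branch sizes determine which edges touching $W$ or one of the nodes $v$ are heavy. If some outgoing edge is not heavy, the probability is zero. Otherwise $W$ is a union of bushes. For these bushes and their neighbors, we then know the sizes and the numbers of incident heavy edges. This determines the probability and proves the claim.

*Step 3: linearity.* A function computed by a decision tree of depth $D$ is a multilinear polynomial of degree at most $D$, as one sees by summing over the leaves. Summing over $W$, the function $h(E')=g_S(([p],E'))$ also has degree at most $D$. Its coefficient at a nonempty set $E''\subseteq E$ is
$$\sum_{E'\subseteq E''}(-1)^{|E''\setminus E'|}h(E').$$
The function $g_S$ is invariant under isomorphism and additive over components. Hence this coefficient depends only on the isomorphism type of the graph formed by $E''$, and it vanishes when that graph is disconnected. The constant term of $h$ is $p$ if $S$ is a single node, and zero otherwise. Evaluating at $E'=E$ gives
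$$g_S(G)=\sum_{T:\ |E(T)|\le D}a_{S,T}\,N_T(G).\tag7$$
The sum is over trees, including the single node. The coefficients $a_{S,T}$ are computable and do not depend on $G$ or $p$.

*Step 4: reconstruction.* Substitute $\hat N_T$ in (7) to obtain $\hat g_S$, and clip it to $[0,p]$. Take $\lfloor\hat g_S\rfloor$ disjoint copies of each $S$. Remove components until at most $p$ nodes remain, and then add isolated nodes to reach $p$. This is $\hat G$.

For the analysis, apply Step 1 to $G$ with $\lceil\sqrt p\rceil$ in place of $K$. Some outcome deletes at most $4\sqrt p$ edges, and leaves a forest $G'$ whose components have $O(\sqrt p)$ nodes. Each edge lies in boundedly many copies of each $T$, so (7) gives $g_S(G')=g_S(G)+O(\sqrt p)$.

Now partition $G'$ with parameter $K$. Its components are treated independently. The number of deleted edges and each piece count therefore have variance $O(p^{3/2})$. By Chebyshev's inequality, some outcome $G''$ satisfies $\Delta(G,G'')\le4p/K+O(p^{3/4})$ and has $g_S(G)+O(p^{3/4})$ components of every type $S$.

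Let $\zeta=\max_T|\hat N_T-N_T(G)|$. By (7), the components of $G''$ and $\hat G$ can be paired isomorphically, apart from components covering $O(\zeta+p^{3/4})$ nodes. These span $O(\zeta+p^{3/4})$ edges, so $\Delta^*(G'',\hat G)=O(\zeta+p^{3/4})$. The triangle inequality finishes the proof. □

***Proof (Theorem 3).*** Take $K=\lceil5/\epsilon\rceil$, so that $D=3d^3K\le18d^3/\epsilon$, and let $\kappa=\kappa_0/\sqrt{18}$. At least the number of samples in (1) is available, and we discard the rest. Apply Lemma 3 with $\hat N_T=N_T(H)/q_T$. By Lemma 2 and Markov's inequality,
$$\Delta^*(G,\hat G)\le\tfrac45\epsilon p+o(p)<\epsilon p$$
with probability tending to 1, uniformly in $G$.

For fixed $D$, forming $H$ and counting its subtrees takes polynomial time. In the Ising case, $q_T$ is a power of a binomial tail probability. In the Gaussian case, (5) shows that $p$ independent simulations estimate $q_T$ within a factor $1+o(1)$ with high probability. This changes each $\hat N_T$ by only $o(p)$. □

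***Proof (Proposition 1).*** (a) In both settings, edges have correlation at least $\rho$, and non-edges have correlation in $[0,\rho_1]$ for some $\rho_1<\rho$. Correlations also tend to zero uniformly with distance. For forests, this is (F1).

For Ising models on $\mathcal G_{p,d}$, correlations are nonnegative and increase when edges are added [18]. They are at most the sum of $\rho^{\text{length}}$ over self-avoiding paths between the two nodes [19]. At distance $k$, this sum is at most $\rho(d\rho)^{k-1}/(1-d\rho)$, which is less than $\rho$ for $k\ge2$.

Choose $\eta>0$ with $\eta<\beta(\rho-\rho_1)$ and $(1+\delta)(I-2\eta)>I$. Return the pairs with $L_{uv}\ge e^{n(I-\eta)}$. By (F3), pairs beyond some constant distance have $\mathbb E\lambda\le e^\eta$. By Markov's inequality, each of them is returned with probability at most $e^{-n(I-2\eta)}=o(1/p)$. Each of the other $O(p)$ pairs is misclassified with probability $o(1)$, by (F3) and Chebyshev's inequality.

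(b) Let $L'_{uv}=\min\{L_{uv},e^{nI}\}\le p^{1-\delta}$. The sum of $L'_{uv}$ over all pairs has mean at most $p^2$. For an edge, $\mathbb E\log(L_{uv}/L'_{uv})=O(\sqrt n)$. So with probability tending to 1,
$$\sum_{u<v}L'_{uv}\le p^2\log p,\qquad\prod_{uv\in G}L_{uv}\le e^{p(\log p)^{3/4}}\prod_{uv\in G}L'_{uv}.\tag8$$

If $\Delta(G,\phi(X^n))<\epsilon p$, the output has at most $p$ edges and shares at least $j=\lceil(1/2-\epsilon)p\rceil$ of them with $G$. Fix the data, and sum the likelihood $\prod_{uv\in G}L_{uv}$ over the matchings that satisfy this condition and (8). Choosing $j$ shared edges first and the remaining edges freely bounds the sum by
$$e^{p(\log p)^{3/4}}\;2^p\;p^{(1-\delta)j}\;\frac{(p^2\log p)^{p/2-j}}{(p/2-j)!}=p^{\,p/2-\delta j+o(p)}.$$
There are $p^{p/2-o(p)}$ perfect matchings. Dividing by this number and integrating against $Q^{np}$ shows that success and (8) occur together with probability at most $p^{-\delta j+o(p)}$, which tends to zero. □
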